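# Monotonic Perceptrons Cannot Reach the Shannon Limit of Lossy Data Compression at Low Rates, Whatever Their Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron code restores each bit of a binary message by applying an output function to a weighted sum of the compressed bits. Replica calculations for random weights suggest that this function must be nonmonotonic if the rate-distortion function is to be reached. We prove this at low rates for arbitrary real weights and thresholds, with no restriction on the encoder. For the unbiased source, monotonic perceptrons lose a constant factor in rate, uniformly over all rates up to any fixed value below 1/2. For every Bernoulli source, they miss the rate-distortion function at all positive rates below an absolute constant. For sufficiently biased sources this covers every positive rate, including lossless compression. For dense weight matrices of bounded norm, we show at every positive rate that an optimal output function must be uncorrelated with a Gaussian argument. The main tool is a reduction, independent of the scales of the weights, from nearly uniform to exactly uniform inputs.

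## I. Introduction

Shannon's rate-distortion function (RDF) gives the smallest rate at which a memoryless source can be stored with a prescribed error [1]. It does not say how simple an optimal decoder can be. A natural candidate is a single layer of perceptrons acting on the compressed bits.

Hosaka, Kabashima and Nishimori [2] and Hosaka and Kabashima [3] studied this decoder with Gaussian weights by the replica method. Their calculation indicates that a window-shaped output function attains the RDF for most parameters, whereas a threshold does not. They proposed as a design rule that the Edwards–Anderson order parameter should vanish, following the reversed-wedge perceptron of Ref. [4]. The evidence against monotonic outputs comes from random ensembles, through the storage capacity [5,6] or the free energy [7]. It leaves open whether monotonicity is at fault or only the random choice of weights. Designed weights can certainly do better: the identity matrix is optimal for unbiased bits at rate one, where random weights are not. A converse over all matrices is known for a different restricted class, the linear encoders [8].

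We show that at low rates no choice of weights repairs a monotonic output. The proof compares two facts. First, the codewords of an optimal code have the low-order statistics of independent bits, in the spirit of Refs. [9,10]. Second, a threshold function of uniform bits has a large linear component [11,12], and too many such components cannot fit into the space of inputs. The difficulty is that the compressed bits are only nearly uniform, and ill-conditioned weights can make an exponentially small set of inputs behave quite differently from the rest. Section IV removes this difficulty.

## II. Lossy data compression by perceptrons

Let $Y\in\{0,1\}^M$ have independent components with $\mathbb P(Y_\mu=1)=p$. By exchanging the symbols we may assume $0<p\le1/2$. A code is a map $\tilde y:\{\pm1\}^N\to\{0,1\}^M$, and its rate is $R=N/M$. The best encoder selects $S=S(Y)$ so that $X=\tilde y(S)$ is nearest to $Y$ in Hamming distance $d_H$. The distortion of the code is $\mathbb E\,d_H(X,Y)/M$.

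For $0\le D<p$, the RDF and the optimal density of ones in a codeword are
$$R_c(D)=H_2(p)-H_2(D),\qquad \delta=\frac{p-D}{1-2D},$$
where $H_2$ is the binary entropy. We have $\delta\le p$ and $R_c(D)\le H_2(\delta)$. For $D\ge p$, $R_c(D)=0$.

A *monotonic perceptron code* has the form
$$\tilde y_\mu(s)=\mathbf 1[w_\mu\cdot s>\theta_\mu],\qquad w_\mu\in\mathbb R^N,\quad\theta_\mu\in\mathbb R .\tag{1}$$
This covers every monotonic binary output function, even one that depends on $\mu$. Let $R_{\rm mon}(D)$ be the limit, as $\varepsilon\downarrow0$, of the infimum of the rates of such codes with distortion at most $D+\varepsilon$. All block lengths are allowed.

**Theorem 1.** *Let $p=1/2$. For every $R_1<1/2$ there is $c>0$ such that every monotonic perceptron code with rate $R\le R_1$ and distortion $D$ satisfies*
$$R\ge(1+c)R_c(D).$$

**Theorem 2.** *There is an absolute constant $\delta_0>0$ such that, for $0\le D<p\le 1/2$,*
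$$R_{\rm mon}(D)>R_c(D)\qquad\text{if}\quad R_c(D)<\frac{\delta}{2(1-\delta)}\quad\text{or}\quad\delta\le\delta_0 .$$
*In particular, the inequality holds whenever $R_c(D)\le\delta_0/2$, and it holds for all $D\in[0,p)$ when $p\le\delta_0$.*

For dense weights of bounded norm we can treat all positive rates and general output functions. Below, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

**Theorem 3.** *Fix $0\le D<p\le1/2$ and $K<\infty$. Let $f:\mathbb R\to\{0,1\}$ have finitely many jumps and satisfy $\mathbb E[Zf(Z)]\ne0$ for a standard Gaussian $Z$. There is $\varepsilon>0$ with the following property. If the matrix $W$ with rows $w_\mu$ satisfies*
$$\|W\|\le K,\qquad \big||w_\mu|-1\big|\le\varepsilon,\qquad|w_{\mu j}|\le\varepsilon\quad\text{for all }\mu,j,$$
*then the code $\tilde y_\mu(s)=f(w_\mu\cdot s)$ has rate above $R_c(D)+\varepsilon$ or distortion above $D+\varepsilon$.*

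Every nonconstant monotonic $f$ is covered. The condition $\mathbb E[Zf(Z)]=0$ is the design rule of Ref. [2], which is therefore necessary for deterministic dense matrices of bounded norm as well as for random ones.

The restriction to monotonic outputs is essential in Theorem 1. A parity is a nonmonotonic function of a weighted sum, and linear codes attain the RDF for $p=1/2$ [13].

The uniform factor of Theorem 1 cannot hold for $p<1/2$. Take $2^N$ blocks of $\ell$ outputs, and let block $s$ equal one exactly when the input is $s$. This code has the form (1). If $N\sim\ell(1-2p)\log_2\frac{1-p}{p}\to\infty$, the heaviest source block contains $(1-p+o(1))\ell$ ones. Hence $R\sim(p-D)\log_2\frac{1-p}p\sim R_c(D)$.

We use the following known results. The constants are absolute, KL denotes relative entropy, and $\xi$ is uniform on $\{\pm1\}^n$.

- **(F1)** [14] If $P$ is a product law on a binary cube of dimension $n$, any law $Q$ can be coupled to $P$ with mean Hamming distance at most $\sqrt{n\,{\rm KL}(Q\|P)}$.
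- **(F2)** [15] If $g\ge0$ is convex and 1-Lipschitz and $P$ is a product law on $\{0,1\}^n$, then $\mathbb E_P\exp[c(g-\|g\|_{L^2(P)})^2]\le2$. By the variational formula for KL, it follows that $\mathbb E_Q(g-\|g\|_{L^2(P)})^2\le C(1+{\rm KL}(Q\|P))$.
- **(F3)** [16] A set of binary vectors of VC dimension at most $k$ has an $\varepsilon$-cover, in normalised Hamming distance, of size at most $e(k+1)(2e/\varepsilon)^k$.
- **(F4)** [17] For an orthogonal projection $Q$ of rank $r$ and any $z$, $\mathbb P(|Q\xi-z|<\sqrt r/2)\le2e^{-cr}$.
- **(F5)** [18] For $r>0$, $\sup_z\mathbb P(|v\cdot\xi-z|\le r)\le C\big(\sum_j\min\{1,v_j^2/r^2\}\big)^{-1/2}$.
- **(F6)** [19] $\mathbb E|v\cdot\xi|\ge|v|/\sqrt2$.
- **(F7)** [20] A sum of independent nonnegative variables, each of mean at most $a>0$, is less than its mean plus $a$ with probability at least $1/13$.

## III. Statistics of optimal codes

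All three theorems are proved by contradiction along a sequence of codes with $p$ fixed. We suppress the index of the sequence. Limits, including $o(\cdot)$ and convergence in probability, are taken along a fixed free ultrafilter, so that every bounded sequence converges. Placing copies of a code (1) side by side preserves its rate and distortion, so we may assume $N\to\infty$.

Let $D<p$ now denote the distortion of the code, and put $\rho=1-2D$ and $\kappa=\delta(1-\delta)$. Since $MH_2(p)=H(S)+H(X\oplus Y\mid S)$,
$$N-MR_c(D)=[N-H(S)]+\mathbb E\,{\rm KL}\big(P_{X\oplus Y|S}\,\|\,{\rm Ber}(D)^{M}\big).\tag{2}$$
Call the sequence *optimal* if this quantity is $o(N)$. Both terms on the right are then $o(N)$. Because $R_c(D)\le1-H_2(D)\le\rho^2$, we also have
$$\rho^2M\ge N-o(N).\tag{3}$$
A function $V$ of $S$ is *cheap* if $H(V)=o(N)$.

**Lemma 1.** *Consider an optimal sequence, a cheap $V$, and a random $X'\in\{0,1\}^M$ with $\mathbb E\,d_H(X,X')=o(M)$.*

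*(i) For $N\times M$ matrices $B=B(V)$ with $\|B\|\le1$,*
$$\mathbb E|B(X'-\delta\mathbf 1)|^2=\kappa\,\mathbb E\|B\|_F^2+o(M).$$

*(ii) If $\lim D<p$, then for $N\times M$ matrices $C=C(V)$ of uniformly bounded norm,*
$$\sum_{j=1}^N\mathbb E\Big|\mathbb E\big[e^{{\rm i}(CX')_j}\mid V\big]-\prod_\mu\big(1-\delta+\delta e^{{\rm i}C_{j\mu}}\big)\Big|=o(N).$$

*Proof.* In (ii) we have $M=O(N)$. In both parts, replacing $X$ by $X'$ changes the left side by no more than the stated error, so take $X'=X$. We use two approximations to the law of $Y$, each with mean relative entropy $o(N)$. Given $V$, it is close to ${\rm Ber}(p)^M$, because $I(V;Y)=H(V)$. Given $S$, it is close to $X\oplus{\rm Ber}(D)^M$, by (2).

(i) Apply (F2) to $g(y)=|B(y-p\mathbf 1)|$ with each approximation. Then $(\mathbb E g(Y)^2)^{1/2}$ is within $o(\sqrt N)$ of the square roots of both
$$p(1-p)\,\mathbb E\|B\|_F^2\qquad\text{and}\qquad\rho^2\,\mathbb E|B(X-\delta\mathbf 1)|^2+D(1-D)\,\mathbb E\|B\|_F^2 .$$
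The first quantity is at most $N$, so they differ by $o(N)$. Now use $p(1-p)=\rho^2\kappa+D(1-D)$ and (3).

(ii) Set $\hat y_\mu=(y_\mu-D)/\rho$ and
$$G_j(y)=\prod_\mu\big[1+(e^{{\rm i}C_{j\mu}}-1)\hat y_\mu\big].$$
The mean of $G_j$ under the first approximation is the product in the statement. Under the second it is $e^{{\rm i}(CX)_j}$.

Each factor equals $e^{{\rm i}C_{j\mu}\hat y_\mu}(1+O(C_{j\mu}^2))$, and the rows and columns of $C$ have bounded norm. Hence
$$|G_j(y)-G_j(y')|=O\Big(|(C(y-y'))_j|+\sum_\mu C_{j\mu}^2|y_\mu-y'_\mu|\Big).$$
The sum over $j$ is $O\big(\sqrt{Nd_H(y,y')}+d_H(y,y')\big)$. By (F1), $Y$ can be coupled to either approximation at mean distance $o(N)$, which proves the claim. ∎

## IV. Reduction to uniform inputs

Equation (2) does not by itself allow us to treat $S$ as uniform. For example, let $w_\mu=\lambda\mathbf 1+w'_\mu$ with $\lambda$ huge. On most inputs all the outputs coincide. On the set $\sum_js_j=0$, which costs only $O(\log N)$ bits for even $N$, the code has weights $w'_\mu$. Such constraints can be nested over arbitrarily many scales. The next proposition shows that they can always be removed by changing the weights and thresholds.

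**Proposition 2.** *Let $S\in\{\pm1\}^N$ satisfy $H(S)=N-o(N)$, and let $X_\mu=\mathbf 1[w_\mu\cdot S>\theta_\mu]$ for $\mu\le M$. The number $M$, the weights and the thresholds are arbitrary. There are a cheap $V$, a uniform $S'\in\{\pm1\}^N$ independent of $V$, vectors $v_\mu$, and thresholds $\vartheta_\mu(V)\in[-\infty,\infty)$ such that*
$$X'_\mu=\mathbf 1[v_\mu\cdot S'>\vartheta_\mu(V)]\qquad\text{satisfies}\qquad\mathbb E\,d_H(X,X')=o(M).$$

Splitting a weight vector into a few leading coordinates and a tail is a standard device [21]. Here it is done modulo a common subspace of low dimension, chosen according to the law of $S$.

### A. Preparations

Throughout this section $\mu$ is uniform on $\{1,\dots,M\}$ and independent of $S$ and $S'$. A sequence of subspaces of $\mathbb R^N$ is *small* if its dimension is $o(N)$, and likewise for sets of coordinates. We write $P_{\mathcal E}$ for the projection onto $\mathcal E$, and $\mathbb R^I$ for the vectors supported on $I$. Three observations will be used repeatedly.

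*Coupling.* For every cheap $V$, (F1) gives a uniform $S'$ independent of $V$ with $\mathbb E|S-S'|^2=o(N)$.

*Guessing.* Let $\mathcal E$ be small, and attach to each row a bounded number of affine functions of $P_{\mathcal E}S$. Then some cheap $V$ predicts which functions of row $\mu$ are positive, with error probability $o(1)$. Indeed, the possible patterns have VC dimension at most $k=\dim\mathcal E$. By (F3) with $\varepsilon=(k+1)/N$, they have a cover of size $2^{o(N)}$.

*Saturation.* If $\Phi$ is a uniformly bounded, nondecreasing function of a subspace, some small $\mathcal E$ maximises $\lim\Phi(\mathcal E)$ among small sequences. To see this, take small $\mathcal E^{(1)},\mathcal E^{(2)},\dots$ approaching the supremum. Set $\mathcal E=\mathcal E^{(1)}+\dots+\mathcal E^{(r)}$, where $r\le N$ is the largest integer for which this sum has dimension at most $N/r$. Then $r\to\infty$, so $\mathcal E$ is small and attains the supremum. The same argument applies to sets of coordinates.

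We also need a small-ball estimate with no assumption on condition numbers.

**Lemma 3.** *There is an absolute $\gamma>0$ with the following property. Let $g_1,\dots,g_m$ be affine functions, and let $\ell_a$ be at most the distance from the gradient of $g_a$ to the span of the other gradients. For a uniform sign vector $\xi$, the probability that $|g_a(\xi)|<\gamma\ell_a$ for at least $(1-\gamma)m$ indices is at most $2e^{-\gamma m}$.*

*Proof.* Fix a set of $m'\ge(1-\gamma)m$ indices with $\ell_a>0$. Their gradients form a basis of a subspace $\mathcal W$, and the dual basis satisfies $|w_a^*|\le1/\ell_a$. For a fixed vector $z$,
$$P_{\mathcal W}\xi=z+\sum_a\frac{g_a(\xi)}{\ell_a}\,\ell_aw_a^* .$$
The matrix with columns $\ell_aw_a^*$ has squared Frobenius norm at most $m'$. At least half of its singular values are therefore at most $\sqrt2$. Let $Q$ project onto the corresponding left singular vectors. If all $m'$ inequalities hold, then
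$$|Q\xi-Qz|\le\gamma\sqrt{2m'}\le2\gamma\sqrt{{\rm rank}\,Q}.$$
Apply (F4), sum over at most $2^{mH_2(\gamma)}$ index sets, and take $\gamma$ small. ∎

### B. Proof of Proposition 2

Raise the thresholds slightly, without changing the outputs, so that $h_\mu(s)=w_\mu\cdot s-\theta_\mu$ never vanishes on the cube. Fix an integer $J\ge4$ and put $\tau=J^{-1/2}$. It suffices to achieve $\lim\mathbb P(X_\mu\ne X'_\mu)=O(\tau)$ with an absolute implied constant. The proposition then follows by letting $J$ grow sufficiently slowly.

**Step 1: the new weights.** For a subspace $\mathcal E$ define
$$d_\mu(\mathcal E)=\min_{|I|\le J}{\rm dist}(w_\mu,\mathcal E+\mathbb R^I),\qquad\psi_\mu(\mathcal E)=\frac{|h_\mu(S)|}{|h_\mu(S)|+d_\mu(\mathcal E)} .$$
Choose a small $\mathcal E$ that maximises $\lim\mathbb E\,\psi_\mu(\mathcal E)$. For every small $\mathcal E'\supset\mathcal E$,
$$\psi_\mu(\mathcal E')-\psi_\mu(\mathcal E)\to0\quad\text{in probability}.\tag{4}$$
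This remains true for a random $\mathcal E'$ that is independent of $(\mu,S)$ and has a deterministic $o(N)$ bound on its dimension, as one sees by taking its worst realisation.

Write $d_\mu=d_\mu(\mathcal E)$ and let $I_\mu$ attain the minimum. Then
$$w_\mu\in\mathcal E+b^0_\mu+d_\mu u_\mu,\qquad b^0_\mu\in\mathbb R^{I_\mu},\quad|u_\mu|\le1 .$$
Choose a small set $\Lambda$ maximising $\lim\mathbb E|I_\mu\cap\Lambda|$, and a small subspace $\mathcal F$ maximising $\lim\mathbb E|P_{\mathcal F}u_\mu|^2$.

We may assume that $\mathcal F$ contains the eigenvectors of $\mathbb E[SS^T]$ with eigenvalue above 4. Indeed, suppose there are $r$ of them. Projecting a coupled pair $S,S'$ onto their span gives $2\sqrt r\le\sqrt r+o(\sqrt N)$, so $r=o(N)$.

Let $b_\mu$ be the restriction of $b^0_\mu$ to $I_\mu\setminus\Lambda$, and set
$$t_\mu=d_\mu P_{\mathcal F^\perp}u_\mu,\qquad v_\mu=b_\mu+t_\mu,\qquad\mathcal E_1=\mathcal E+\mathcal F+\mathbb R^\Lambda .$$
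Then $w_\mu-v_\mu\in\mathcal E_1$, and therefore
$$h_\mu(S)=v_\mu\cdot S-\Theta_\mu,\qquad\mathbb E[(t_\mu\cdot S)^2\mid\mu]\le4d_\mu^2,\tag{5}$$
where $\Theta_\mu$ is an affine function of $P_{\mathcal E_1}S$.

**Step 2: stability.** We claim that every uniform $S'$ with $\mathbb E|S-S'|^2=o(N)$ satisfies
$$\mathbb P\big(|v_\mu\cdot(S-S')|>\tau d_\mu\big)\to0.\tag{6}$$
Put $x=S-S'$, and choose $K\to\infty$ with $K\,\mathbb E|x|^2=o(N)$.

At most $JN/K$ coordinates $j$ have $\mathbb P(j\in I_\mu)>K/N$. By the maximality of $\Lambda$, the set $I_\mu\setminus\Lambda$ avoids them with probability $1-o(1)$. The probability that $I_\mu$ contains any other coordinate with $x_j\ne0$ is at most $(K/N)\mathbb E|x|^2=o(1)$. Hence $b_\mu\cdot x=0$ with probability $1-o(1)$.

Next let $\bar u_\mu=P_{\mathcal F^\perp}u_\mu$. Let $\mathcal F'\subset\mathcal F^\perp$ be spanned by the eigenvectors of $\mathbb E[\bar u_\mu\bar u_\mu^T]$ with eigenvalue above $K/N$. This subspace is small, so the maximality of $\mathcal F$ gives $\mathbb E|P_{\mathcal F'}\bar u_\mu|^2\to0$. On $\mathcal F'$, the second-moment matrices of $S$ and $S'$ are bounded by 4 and 1. The component of $\bar u_\m$ in $\mathcal F'$ thus contributes $o(1)$ to $\bar u_\mu\cdot x$ in mean square. The remaining component contributes at most $(K/N)\mathbb E|x|^2=o(1)$. This proves (6).

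**Step 3: rows whose scale has dropped are rarely near a tie.** Let $\mathcal B=\{\mu:d_\mu(\mathcal E_1)<d_\mu/2\}$. We claim that
$$\mathbb P\big(\mu\in\mathcal B,\ |h_\mu(S)|\le d_\mu\big)\to0.\tag{7}$$
By (5) and Chebyshev's inequality, it suffices to show for each fixed $L$ that the event
$$T_\mu=\{\mu\in\mathcal B,\ |b_\mu\cdot S-\Theta_\mu|\le Ld_\mu\}$$
has vanishing probability. Suppose instead that $\mathbb P(T_\mu)\to\phi>0$.

On $T_\mu$, the ratio $r=|h_\mu(S)|/d_\mu$ is bounded in probability by (5), and
$$\psi_\mu(\mathcal E_1)-\psi_\mu(\mathcal E)\ge\frac{r}{(2r+1)(r+1)} .$$
Thus (4) forces $r\to0$ in probability on $T_\mu$. Applying (4) again, for any $\mathcal E'$ allowed there, we obtain
$$\mathbb P\big(T_\mu,\ |h_\mu(S)|\ge\gamma d_\mu(\mathcal E')\big)\to0.\tag{8}$$

The function $b_\mu\cdot s$ takes at most $2^J$ values. Guessing therefore gives a cheap $V_1$ and events $\hat T_\mu$, determined by $(\mu,V_1,S_{I_\mu})$, such that $\mathbb P(T_\mu\triangle\hat T_\mu)\to0$.

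Choose $k\to\infty$ with $k=o(N)$ and $N-H(S\mid V_1)=o(k)$. Sample independent uniform rows $\mu_1,\dots,\mu_k$, and define
$$U=\bigcup_aI_{\mu_a},\qquad\ell_a={\rm dist}\big(w_{\mu_a},\ \mathbb R^U+{\rm span}\{w_{\mu_{a'}}:a'\ne a\}\big).$$
The subspace
$$\mathcal E'_a=\mathcal E+\sum_{a'\ne a}\big(\mathbb Rw_{\mu_{a'}}+\mathbb R^{I_{\mu_{a'}}}\big)$$
is small and independent of $(\mu_a,S)$. Taking $I=I_{\mu_a}$ in the definition shows that $d_{\mu_a}(\mathcal E'_a)\le\ell_a$.

Let $\mathcal A=\{a:\hat T_{\mu_a}\text{ occurs}\}$, so that $\mathbb E|\mathcal A|=(\phi+o(1))k$. By (8), the expected number of $a\in\mathcal A$ with $|h_{\mu_a}(S)|\ge\gamma\ell_a$ is $o(k)$. With probability at least $\phi/2-o(1)$, therefore,
$$|\mathcal A|\ge\phi k/2,\quad\text{and}\quad|h_{\mu_a}(S)|<\gamma\ell_a\ \text{ for at least }(1-\gamma)|\mathcal A|\text{ indices }a\in\mathcal A.\tag{9}$$

Now consider the reference law that keeps the sampled rows, $V_1$ and $S_U$, but replaces $S_{U^c}$ by independent uniform signs. The retained variables determine $\mathcal A$. Lemma 3, applied on the coordinates $U^c$, bounds the reference probability of (9) by $2e^{-\gamma\phi k/2}$.

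The relative entropy of the true law with respect to the reference law is at most $N-H(S\mid V_1)=o(k)$. By data processing, the true probability of (9) tends to zero. This contradiction proves (7).

**Step 4: the new thresholds.** Consider the grid
$$\Gamma_\mu=\{b_\mu\cdot s+l\tau d_\mu:\ s\in\{\pm1\}^N,\ l\in\mathbb Z,\ |l|\le J+4\},$$
which has at most $2^J(2J+9)$ points. Round $\Theta_\mu$ down to this grid, using $-\infty$ if no grid point is at most $\Theta_\mu$. Guessing gives a cheap $V$ and thresholds $\vartheta_\mu(V)$ that equal the rounded values with probability $1-o(1)$. Couple $S$ to a uniform $S'$ independent of $V$, and put $z=v_\mu\cdot S'$.

By (6) and Chebyshev's inequality, outside an event of probability $\tau^2+o(1)$ the guess is correct and
$$|z-v_\mu\cdot S|\le\tau d_\mu,\qquad|t_\mu\cdot S'|\le d_\mu/\tau .$$
Assume that these conditions hold. If $d_\mu=0$, then $z=v_\mu\cdot S$ is a grid point, so $X'_\mu=X_\mu$. If $d_\mu>0$, every closed interval of length $\tau d_\mu$ within distance $4\tau d_\mu$ of $z$ meets the grid. It follows that $X'_\mu=X_\mu$ when $|h_\mu(S)|>2\tau d_\mu$, and that $|z-\vartheta_\mu(V)|\le4\tau d_\mu$ otherwise.

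For $\mu\in\mathcal B$, the second case has probability $o(1)$ by (7). For $\mu\notin\mathcal B$, the vector $v_\mu$ has norm at least $d_\mu(\mathcal E_1)\ge d_\mu/2$ outside any $J$ coordinates. Consequently
$$\sum_j\min\{1,\ v_{\mu j}^2/(4\tau d_\mu)^2\}\ge J/64 .$$
Since $S'$ is independent of $V$, (F5) bounds the probability of the second case by $O(\tau)$. ∎

## V. Evaluation of the rate

### A. The linear component of a threshold unit

Part (i) below is the argument of Ref. [11]. The order of magnitude in (ii) is known [12]. We need its leading constant, which is attained by subcubes.

**Lemma 4.** *Let $\xi$ be uniform on $\{\pm1\}^N$. Let $\Omega=\{v\cdot\xi>\vartheta\}$ have probability $q\in(0,1)$, and put $m=\mathbb E[\xi\mid\Omega]$. Then:*

*(i) $q|m|\ge\min\{q,1-q\}/\sqrt2$;*

*(ii) $\log_2(1/q)\le|m|^2+C|m|+C$, for an absolute constant $C$.*

*Proof.* Assume $|v|=1$ and $v_1\ge v_2\ge\dots\ge0$.

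(i) Let $L(x)$ be the integral of the decreasing quantile function of $v\cdot\xi$ over $[0,x]$. It is concave and vanishes at 0 and 1. By (F6), $L(1/2)\ge1/(2\sqrt2)$. Hence $q|m|\ge L(q)\ge\min\{q,1-q\}/\sqrt2$.

(ii) All $m_j$ are nonnegative. Let $\pi$ be the product law with means $m_j$. Under $\pi$, the variables $\zeta_j=(1-\xi_j)/2$ are Bernoulli with means $r_j\le1/2$. Since $v\cdot m>\vartheta$, the event $\sum_jv_j\zeta_j\le\sum_jv_jr_j$ implies $\Omega$. We show that this event has probability at least $1/104$, using $1-r\ge4^{-r}$ on $[0,1/2]$.

If $\sum_jr_j<1$, all the $\zeta_j$ vanish with probability at least $1/4$. Otherwise, let $l$ be the first index with $\sum_{j\le l}r_j\ge1$. With probability at least $1/8$ we have $\zeta_1=\dots=\zeta_l=0$, which leaves a slack of at least $v_l$. By (F7), the remaining sum uses no more than this slack with probability at least $1/13$. If $v_l=0$, the remaining sum vanishes.

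Under $\pi$, the log-likelihood ratio $\sum_j\ln(1+m_j\xi_j)$ has mean at most $|m|^2\ln2$. Its variance is
$$\sum_j(1-m_j^2)\,{\rm artanh}^2m_j\le|m|^2,$$
where a term with $m_j=1$ is zero. By Chebyshev's inequality, the ratio is at most $|m|^2\ln2+\sqrt{208}\,|m|$ on a subset of $\Omega$ of $\pi$-probability at least $1/208$. Changing measure gives
$$q\ge\tfrac1{208}\exp\big(-|m|^2\ln2-\sqrt{208}\,|m|\big).\qquad∎$$

### B. Proofs of Theorems 1 and 2

If Theorem 1 fails, there is an optimal sequence of monotonic perceptron codes with $p=1/2$ and $R\le R_1$. If Theorem 2 fails at some $D$, there is an optimal sequence whose distortions tend to $D$. In either case, apply Proposition 2, and then apply Lemma 1 to the resulting $X'$.

Put $q_\mu=\mathbb P(X'_\mu=1\mid V)$. In Lemma 1(i), take $B$ with a single nonzero row, a unit vector along $q-\delta\mathbf 1$. Jensen's inequality gives
$$\mathbb E|q-\delta\mathbf 1|^2=o(M).\tag{10}$$

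Let $A=\mathbb E[S'X'^T\mid V]$ be the $N\times M$ matrix of linear Fourier coefficients, with singular value decomposition $A=\sum_l\sigma_l\alpha_l\beta_l^T$. Since $S'$ is uniform given $V$, Bessel's inequality gives
$$\mathbb E\big[|B(X'-\delta\mathbf 1)|^2\mid V\big]\ge\|BA^T\|_F^2 .$$
Using $B=\sum_{l:\sigma_l^2>\kappa}\alpha_l\beta_l^T$ in Lemma 1(i), we obtain
$$\mathbb E\sum_l(\sigma_l^2-\kappa)_+=o(M),\qquad\text{and hence}\qquad\mathbb E\|A\|_F^2\le\kappa N+o(M).\tag{11}$$
On the other hand, Lemma 4(i) and (10) give $\mathbb E\|A\|_F^2\ge\delta^2M/2-o(M)$. Therefore
$$\lim R\ge\lim\frac{\delta}{2(1-\delta)} .$$
For $p=1/2$ the right side is $1/2$. This proves Theorem 1 and the first case of Theorem 2.

For the second case, suppose that $0<\lim\delta<1/4$. Then $M=O(N)$, and we may assume $N\le M$. Let $B=\sum_{l=1}^N\alpha_l\beta_l^T$, which has orthonormal rows, and put $u=B(X'-\delta\mathbf 1)/\sqrt\kappa$. Lemma 1(i) gives
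$$\mathbb E|u-S'|^2=2N-\frac2{\sqrt\kappa}\,\mathbb E\sum_l\sigma_l+o(N).\tag{12}$$

We show that $u$ cannot be close to $S'$. Since $\kappa\le3/16$, for every real $x$ we have
$$|1-\delta+\delta e^{{\rm i}x}|^2=1-2\kappa(1-\cos x)\ge e^{-2\kappa x^2}.$$
Lemma 1(ii), with $C=\pi B/(2\sqrt\kappa)$, then gives
$$\sum_j\mathbb E\big|\mathbb E[e^{{\rm i}\pi u_j/2}\mid V]\big|\ge e^{-\pi^2/4}N-o(N).$$
But $\mathbb E[e^{{\rm i}\pi S'_j/2}\mid V]=0$, so the left side is at most $\frac\pi2\sum_j\mathbb E|u_j-S'_j|$. By the Cauchy–Schwarz inequality,
$$\mathbb E|u-S'|^2\ge2c_0N-o(N),\qquad c_0=2\pi^{-2}e^{-\pi^2/2}.$$
Combine this with (11), (12) and the inequality $\sigma^2\le\sqrt\kappa\,\sigma+(\sigma^2-\kappa)_+$. The result is
$$\mathbb E\|A\|_F^2\le(1-c_0)\kappa N+o(N).$$

If $\lim\delta$ is at most a sufficiently small absolute constant $\delta_0$, Lemma 4(ii) and (10) give
$$\mathbb E\|A\|_F^2\ge(1-c_0/2)\,\delta^2\log_2(1/\delta)\,M-o(M).$$
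The limiting values of $R$ and $\delta$ therefore satisfy
$$R\ge\frac{1-c_0/2}{1-c_0}\,\delta\log_2\frac1\delta>H_2(\delta),$$
where the last inequality holds after decreasing $\delta_0$. This contradicts $R=R_c(D)\le H_2(\delta)$.

The final assertions of Theorem 2 follow because $\delta\le p$, and because $\delta>\delta_0$ implies $\delta/[2(1-\delta)]>\delta_0/2$. ∎

## VI. Dense weights

We now prove Theorem 3. As in Cramér's decomposition theorem, the point is that a Gaussian variable cannot have a fair sign as an independent summand.

If the theorem fails, there is an optimal sequence of codes satisfying its hypotheses with $\varepsilon\to0$, whose distortions tend to the given $D$. Here $N\to\infty$, $M=O(N)$ and $M\ge N-o(N)$. Take $V$ constant, and couple $S$ to a uniform $S'$ by (F1).

Let $a=\mathbb E[Zf(Z)]$ and $\omega_j=\sum_\mu w_{\mu j}^2$. We have $\omega_j\le K^2$ and $\sum_j\omega_j\sim M$. Hence $I=\{j:\omega_j\ge1/2\}$ contains a positive fraction of the coordinates. Set
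$$C_{j\mu}=\frac{\pi w_{\mu j}}{2a\omega_j}\quad\text{for }j\in I,$$
and let the other rows vanish. This matrix has bounded norm, and its entries tend to zero uniformly. The products in Lemma 1(ii) are thus bounded away from zero, so for some $c>0$,
$$\sum_{j\in I}\big|\mathbb Ee^{{\rm i}(CX)_j}\big|\ge cN-o(N).\tag{13}$$

Fix $\eta>0$. Choose a smooth $g$, bounded together with its first two derivatives, with $\mathbb E(g(Z)-f(Z))^2\le\eta^2$. We have $\mathbb E|W(S-S')|^2=o(M)$. Moreover, $w_\mu\cdot S'$ converges in law to $Z$ uniformly in $\mu$, and $f$ has finitely many jumps. Therefore
$$\mathbb E|X-g(WS')|^2\le(\eta^2+o(1))M.\tag{14}$$

Write $(Cg(WS'))_j=\chi_j+S'_j\varphi_j$, where $\chi_j$ and $\varphi_j$ do not depend on $S'_j$. For $j\in I$, Taylor's formula gives
$$\varphi_j=\frac\pi{2a}\sum_\mu\lambda_\mu\,g'(w_\mu\cdot S')+o(1),\qquad\lambda_\mu=w_{\mu j}^2/\omega_j .$$
The numbers $\lambda_\mu$ sum to one, and $|\lambda|\to0$. By the two-dimensional central limit theorem, the covariance of $g'(w_\mu\cdot S')$ and $g'(w_\nu\cdot S')$ is $O_g(|w_\mu\cdot w_\nu|)+o(1)$, uniformly in $\mu$ and $\nu$. Also,
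$$\sum_\nu\lambda_\nu|w_\mu\cdot w_\nu|\le|\lambda|\,K\,|w_\mu|\to0 .$$
Thus, uniformly in $j\in I$, $\varphi_j$ converges in mean square to
$$\frac\pi{2a}\mathbb Eg'(Z)=\frac\pi{2a}\mathbb E[Zg(Z)]=\frac\pi2+O(\eta).$$

Averaging over $S'_j$ first gives
$$\big|\mathbb Ee^{{\rm i}(\chi_j+S'_j\varphi_j)}\big|\le\mathbb E|\cos\varphi_j|=O(\eta)+o(1).$$
Together with (14), this bounds the left side of (13) by $O(\eta)N+o(N)$, with a constant independent of $\eta$. Taking $\eta$ small gives a contradiction. ∎

## VII. Summary

We have shown that a single perceptron layer needs nonmonotonic outputs to attain the RDF of a Bernoulli source at low positive rates, regardless of its weights and of the effort spent on encoding. For unbiased bits, the loss is a constant factor up to any fixed rate below $1/2$. For sufficiently biased bits, every positive-rate point of the RDF is missed. The constant $c$ of Theorem 1 is not explicit, and the constant $\delta_0$ given by our proof is very small.

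At high rates the result is proved only for dense matrices of bounded norm, and the case of arbitrary weights remains open. Second moments alone cannot settle it, since the four majorities of $(s_1,\pm s_2,\pm s_3)$ are pairwise independent although they use only three bits. Proposition 2 holds at every rate, so any further argument may assume exactly uniform inputs, at the cost of $o(N)$ bits of side information.
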